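\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newcommand{\half}{\lfloor T/2\rfloor}
\numberwithin{equation}{section}

\title{A Short Proof of Last-Iterate Convergence\\ for Unregularized Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Shi and Guo proved a high-probability bound for the last iterate of online gradient descent in a reproducing kernel Hilbert space, with no regularization, projection or bound on the gradients. We give a short, self-contained proof of their theorem. Because the loss is non-negative, the linear term in the recursion for the squared distance to a minimizer is bounded on one side, uniformly in the iterate. Bounding the exponential function by a chord then confines the iterates to a ball, without any variance estimate. A second use of the same bound, on a telescoping potential, controls the last iterate. The argument needs fewer conditions on the step sizes and improves the resulting rate for smooth losses from $T^{-1/3}$ to $T^{-1/2}$, up to logarithmic factors.
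\end{abstract}

\section{Introduction}
Online gradient descent learns a predictor from a stream of examples by taking one gradient step per example. Let $z_t=(x_t,y_t)$, $t\ge1$, be independent draws from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y\subset\rbb^d\times\rbb$. Let $H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $\mathcal X$, so that $f(x)=\inn{f,K_x}$ with $K_x=K(x,\cdot)$. For a loss $\phi:\mathcal Y\times\rbb\to[0,\infty)$ and deterministic step sizes $\eta_t>0$, the algorithm is
\begin{equation}\label{alg}
 f_1=0,\qquad f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\phi'(y_t,f_t(x_t))K_{x_t},
\end{equation}
where the derivative is taken in the second variable. A predictor $f$ is judged by its generalization error $\ecal(f)=\int\phi(y,f(x))\,d\rho$.

The main theorem of Lei, Shi and Guo \cite[Theorem 7]{LSG} bounds $\ecal(f_{T+1})-\min\ecal$ with high probability. There are two difficulties. First, the noise in $g_t$ can grow with $\|f_t\|$, and nothing in the algorithm keeps $f_t$ bounded. Second, the usual telescoping argument controls an average of the iterates rather than the last one. The original proof meets these difficulties with a chain of preliminary estimates and three applications of martingale concentration inequalities.

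We handle each difficulty with one recursion and the same elementary lemma. The new observation concerns the first. The quantity $\inn{g_t,f_t-f_H}$, where $f_H$ minimizes $\ecal$, lies in a very lopsided interval. Its exponential moment is governed by the \emph{product} of the two endpoints, which is only linear in $\|f_t-f_H\|^2$. For the second difficulty we use the moving comparator of Zamani and Glineur \cite{ZG}, written as a potential.

Section \ref{sec:results} states the results. Section \ref{sec:discussion} compares the argument with earlier ones and credits its ingredients. Section \ref{sec:proofs} contains the complete proofs.

\section{Main Results}\label{sec:results}
We work under the standing hypotheses of \cite{LSG}.

\begin{assumption}\label{ass}
Each function $\phi(y,\cdot)$ is non-negative, convex and differentiable, and for some $\alpha\in(0,1]$ and $L>0$,
\[
 |\phi'(y,s)-\phi'(y,\tilde s)|\le L|s-\tilde s|^\alpha\qquad(y\in\mathcal Y,\ s,\tilde s\in\rbb).
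\]
The functional $\ecal$ has a minimizer $f_H$ in $H_K$. There are constants $\kappa,M>0$ such that $\|K_x\|\le\kappa$ and $\phi(y,f_H(x))\le M$ for all $(x,y)\in\mathcal Z$.
\end{assumption}

\subsection{Convergence rates with high probability}
The theorem to be proved is the following.

\begin{theorem}[{\cite[Theorem 7]{LSG}}]\label{thm:LSG}
Let Assumption \ref{ass} hold, and let $\{\eta_t\}$ be non-increasing with $\sum_t\eta_t^2<\infty$. There is a constant $C'$, independent of $T$ and $\delta$, such that for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \ecal(f_{T+1})-\ecal(f_H)\le C'\max\Big\{\Big[\sum_{t=\half}^T\eta_t\Big]^{-1},\ \eta_{\half}^\alpha,\ \sum_{t=\half}^T\eta_t^{1+\alpha}\Big\}\log^2\frac{3T}{\delta}.
\]
\end{theorem}

Here $\eta_0=1$, as in \cite{LSG}. The original statement also requires the step sizes to lie below a threshold depending on $\alpha,L,\kappa$. We do not need that condition.

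The proof yields a sharper bound directly. To state it, put
\[
 \sigma=\Big(\sum_{t=1}^\infty\eta_t^2\Big)^{1/2},\qquad G=\kappa(M+L+L\kappa^\alpha),\qquad
 C=e^{G^2\sigma^2+2G\sigma}\big(1+\|f_H\|^2+2M\sigma\big).
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\sigma<\infty$. Fix integers $1\le m\le T$ and $\delta\in(0,1)$, and write $\bar\eta=\max_{m\le t\le T}\eta_t$. With probability at least $1-\delta$,
\begin{equation}\label{main}
 \ecal(f_{T+1})-\ecal(f_H)\le C\Big(\frac{1}{2\sum_{t=m}^T\eta_t}+10\,G^2\bar\eta\log\frac{3T}{\delta}\Big)\log\frac3\delta .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold and let $\eta_t=\eta/(\sqrt t\,\log(t+1))$ with $\eta>0$. For each $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 \ecal(f_{T+1})-\ecal(f_H)=O\Big(T^{-1/2}\log\frac{3T}\delta\,\log\frac3\delta\Big).
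\]
\end{corollary}

\begin{remark}
The rate derived in \cite[Corollary 8]{LSG} is $T^{-\alpha/(2+\alpha)}$ up to logarithmic factors, and \cite[Remark 4]{LSG} asks for an improvement. Corollary \ref{cor} gives the exponent $1/2$ for every $\alpha$. We have not optimized $C$. Its exponential factor is at most $e^3$ when $\sigma\le1/G$.
\end{remark}

\subsection{Boundedness of the iterates}
The one intermediate result is a version of \cite[Proposition 6]{LSG} that is uniform in time.

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold, let $\sigma<\infty$ and let $\delta\in(0,1)$. With probability at least $1-\delta/2$,
\[
 1+\|f_t-f_H\|^2\le C\log\frac3\delta\qquad\text{for all }t\ge1.
\]
\end{proposition}

\section{Discussions}\label{sec:discussion}

\subsection{Related work on boundedness of the iterates}
The proof in \cite{LSG} is the only earlier one we know under the hypotheses of Theorem \ref{thm:LSG}. It establishes boundedness in several stages. Co-coercivity bounds the second moment of $g_t$ in terms of the excess error. A self-bounding property of the loss gives pathwise bounds on the iterates and on a weighted sum of losses. These enter a Bernstein inequality, whose variance term is partly cancelled by the drift. A union bound over time and a splitting of the series $\sum\eta_t^2$ then absorb the rest. Lei and Tang \cite{LT} obtain related high-probability bounds for mirror descent with unbounded subgradients. Our proof of Proposition \ref{prop} uses none of these stages. It needs only the range of $\inn{g_t,f_t-f_H}$ and the sign of its conditional mean.

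The device of slowly decreasing the parameter of an exponential moment is taken from Liu, Nguyen, Nguyen, Ene and Nguyen \cite{LNNEN}, and goes back to \cite{HLPR} in the analysis of stochastic gradient descent. Li, Chen and Wang \cite{LCW} prove a time-uniform radius bound for square-summable step sizes. These works assume bounded or sub-Gaussian noise at a level independent of the iterate. That assumption fails here, already for least squares. Our contribution is to show that non-negativity of the loss can take its place. The chord bound in Lemma \ref{lem} is Hoeffding's \cite{Hoe}, and the product of endpoints is the one in the Bhatia--Davis variance inequality \cite{BD}.

\subsection{Related work on the last iterate}
In \cite{LSG}, an Azuma--Hoeffding bound for the weighted average locates a good iterate at a random time. The descent inequality, a second Bernstein inequality and a union bound over starting times then carry the estimate to time $T+1$. We need neither the averaged bound nor these further steps.

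The comparator we use instead is due to Zamani and Glineur \cite{ZG}. Liu and Zhou \cite{LZ} adapted it to high-probability bounds, and \cite{LCW} used remaining-time weights to make the contributions of $\log T$ and $\log(1/\delta)$ additive. Both assume uniformly sub-Gaussian noise, so applying them here would first require a result such as Proposition \ref{prop}. Our potential is the function whose minimum defines the Moreau envelope of $\ecal$, evaluated at this comparator. The envelope with parameter proportional to the remaining sum of step sizes appears in Grimmer and Shen \cite{GS}, and Condat and Richt\'arik \cite{CR} use it as a potential. We claim no novelty for that idea.

For noise that grows with the iterate, last-iterate rates near $T^{-1/2}$ are known in expectation \cite{ASSK,GCKP,VAF}. The closest of these analyses is \cite{VAF}, which also bounds the iterates first and then applies the comparator of \cite{ZG}. Passing from such results to a tail bound by Markov's inequality costs a factor $1/\delta$, so it does not give Theorem \ref{thm:LSG}.

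\section{Proofs}\label{sec:proofs}
Write $\ebb_t$ for expectation conditional on $z_1,\dots,z_{t-1}$, and set $U_t=1+\|f_t-f_H\|^2$. The only martingale result we quote is Ville's inequality \cite{Ville}: a non-negative supermartingale $\{N_t\}_{t\ge1}$ satisfies $\Pr\{\sup_tN_t\ge r\}\le\ebb N_1/r$ for every $r>0$.

We first record two facts about the loss. By the mean value theorem,
\[
 0\le\phi(y,s\pm1)\le\phi(y,s)\pm\phi'(y,s)+L,
\]
so $|\phi'(y,f_H(x))|\le M+L$. H\"older continuity now gives
\begin{equation}\label{growth}
 \|g_t\|\le\kappa\big(M+L+L\kappa^\alpha\|f_t-f_H\|^\alpha\big)\le G\sqrt{U_t}.
\end{equation}
The same estimate shows that $\phi(y,f(x))$ is bounded when $f$ ranges over a ball. By induction each $f_t$ is a bounded random variable, so all expectations below are finite.

Next, convexity and the reproducing property give, for every $h\in H_K$,
\begin{equation}\label{convex}
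 \inn{g_t,f_t-h}\ge\phi(y_t,f_t(x_t))-\phi(y_t,h(x_t)).
\end{equation}
If $h$ is determined by $z_1,\dots,z_{t-1}$, it follows that
\begin{equation}\label{mean}
 \ebb_t\inn{g_t,f_t-h}\ge\ecal(f_t)-\ecal(h).
\end{equation}

Both parts of the proof use the following lemma.

\begin{lemma}\label{lem}
Let $a,b\ge0$ with $b\le\max\{1,a\}$. If $-a\le Y\le b$ and $\ebb Y\le0$, then $\ebb e^Y\le e^{ab}$.
\end{lemma}
\begin{proof}
If $a\ge1$ or $b=0$, then $Y\le ab$. Otherwise $0<b\le1$. On $[-a,b]$ the exponential lies below its chord, which is affine and increasing. Hence $\ebb e^Y$ is at most the value of the chord at $0$. Since $e^u\le1+u+u^2$ for $u\le1$,
\[
 \ebb e^Y\le\frac{be^{-a}+ae^b}{a+b}\le\frac{b(1-a+a^2)+a(1+b+b^2)}{a+b}=1+ab\le e^{ab}.\qedhere
\]
\end{proof}

\subsection{Proof for boundedness of the iterates}
\begin{proof}[Proof of Proposition \ref{prop}]
Let $X_t=\inn{g_t,f_t-f_H}$. From \eqref{growth}--\eqref{mean}, the non-negativity of $\phi$ and the minimality of $f_H$, we have
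\[
 -M\le X_t\le GU_t,\qquad \ebb_tX_t\ge0.
\]
Expanding the square gives
\[
 U_{t+1}=U_t-2\eta_tX_t+\eta_t^2\|g_t\|^2\le(1+G^2\eta_t^2)U_t-2\eta_tX_t .
\]
Let $0<\lambda\le\lambda_1:=1/(2M\sigma)$. Apply Lemma \ref{lem} conditionally to $Y=-2\lambda\eta_tX_t$, with $a=2\lambda\eta_tGU_t$ and $b=\eta_t/\sigma\le1$. This yields
\[
 \ebb_t\,e^{\lambda U_{t+1}}\le e^{\lambda(1+c\eta_t^2)U_t},\qquad c:=G^2+2G/\sigma .
\]
Define $\lambda_{t+1}=\lambda_t/(1+c\eta_t^2)$, so that $\lambda_1e^{-c\sigma^2}\le\lambda_t\le\lambda_1$. Taking $\lambda=\lambda_{t+1}$ above shows that $e^{\lambda_tU_t}$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$ we have $\lambda_tU_t\le\lambda_1U_1+\log(2/\delta)$ for all $t$. On this event,
\[
 U_t\le e^{c\sigma^2}\Big(1+\|f_H\|^2+2M\sigma\log\frac2\delta\Big)\le C\log\frac3\delta.\qedhere
\]
\end{proof}

\subsection{Proofs for convergence rates with high probability}
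We compare $f_t$ with a point $h_t$ that starts at $f_H$ and pursues the iterates. Its velocity $q_t$ is the gap $f_t-h_t$ divided by the remaining time $s_t$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $h_m=f_H$. For $m\le t\le T+1$, define recursively
\[
 s_t=\bar\eta+\sum_{k=t}^T\eta_k,\qquad q_t=\frac{f_t-h_t}{s_t},\qquad V_t=\ecal(h_t)+\frac{s_t}2\|q_t\|^2,
\]
with $h_{t+1}=h_t+\eta_tq_t$ for $t\le T$. Both $h_t$ and $q_t$ are determined by $z_1,\dots,z_{t-1}$.

\smallskip\noindent\emph{One-step progress.}
Let $m\le t\le T$. Since $h_{t+1}=(1-\eta_t/s_t)h_t+(\eta_t/s_t)f_t$, convexity of $\ecal$ and \eqref{mean} give
\[
 \ecal(h_{t+1})-\ecal(h_t)\le\frac{\eta_t}{s_t}\big(\ecal(f_t)-\ecal(h_t)\big)\le\eta_t\ebb_t\inn{g_t,q_t}.
\]
Since $s_{t+1}=s_t-\eta_t$, we have $s_{t+1}q_{t+1}=f_{t+1}-h_{t+1}=s_{t+1}q_t-\eta_tg_t$. Therefore
\[
 \frac{s_{t+1}}2\|q_{t+1}\|^2=\frac{s_t-\eta_t}2\|q_t\|^2-\eta_t\inn{g_t,q_t}+\frac{\eta_t^2\|g_t\|^2}{2s_{t+1}}.
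\]
Add the last two displays and use $s_t\le2s_{t+1}$, which holds because $\eta_t\le\bar\eta\le s_{t+1}$. With $\xi_t=\ebb_t\inn{g_t,q_t}-\inn{g_t,q_t}$, we obtain
\begin{equation}\label{step}
 V_{t+1}-V_t\le\eta_t\Big(\xi_t-\frac12\|q_t\|^2\Big)+\bar\eta\,\|g_t\|^2\,\frac{\eta_t}{s_t}.
\end{equation}

\smallskip\noindent\emph{The noise.}
Put $R=C\log(3/\delta)$, $\mu=1/(8G^2R\bar\eta)$ and
\[
 W_t=\eta_t\Big(\xi_t-\frac12\|q_t\|^2\Big)\mathbf 1_{\{U_t\le R\}}.
\]
The event $\{U_t\le R\}$ is determined by $z_1,\dots,z_{t-1}$. On it, \eqref{growth} lets us apply Lemma \ref{lem} conditionally to $Y=\mu\eta_t\xi_t$ with $a=b=2\mu\eta_tG\sqrt R\,\|q_t\|$. Our choice of $\mu$ gives $ab\le\mu\eta_t\|q_t\|^2/2$, so $\ebb_te^{\mu W_t}\le1$. Off that event $W_t=0$, and the same bound holds. Thus $\ebb\exp(\mu\sum_{t=m}^TW_t)\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{noise}
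 \sum_{t=m}^TW_t\le8G^2R\bar\eta\log\frac2\delta .
\end{equation}

\smallskip\noindent\emph{Summation.}
By Proposition \ref{prop}, with probability at least $1-\delta$ both \eqref{noise} and $\sup_tU_t\le R$ hold. We work on this event. At the initial time, $V_m\le\ecal(f_H)+R/(2s_m)$. At the final time $s_{T+1}=\bar\eta$, so \eqref{mean} and \eqref{growth} give
\[
 \ecal(f_{T+1})\le\ecal(h_{T+1})+\bar\eta\,G\sqrt R\,\|q_{T+1}\|\le V_{T+1}+\frac12G^2R\bar\eta .
\]
Moreover,
\[
 \sum_{t=m}^T\frac{\eta_t}{s_t}\le\sum_{t=m}^T\log\frac{s_t}{s_{t+1}}=\log\frac{s_m}{\bar\eta}\le\log(T+1).
\]
Summing \eqref{step} from $m$ to $T$ therefore gives
\[
 \ecal(f_{T+1})-\ecal(f_H)\le\frac R{2s_m}+G^2R\bar\eta\Big(\frac12+\log(T+1)+8\log\frac2\delta\Big).
\]
The bracket is at most $10\log(3T/\delta)$, and $s_m\ge\sum_{t=m}^T\eta_t$. This proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LSG}]
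For $T\ge2$, take $m=\half$ in \eqref{main}. Then $\bar\eta=\eta_m\le\eta_1^{1-\alpha}\eta_m^\alpha$, so $C'=C(\frac12+10G^2\eta_1^{1-\alpha})$ suffices. For $T=1$ the maximum in the statement is at least $\eta_0^\alpha=1$, so it is enough to take $m=1$ and enlarge $C'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
These step sizes are square-summable. For $m=\lceil T/2\rceil$ we have $\bar\eta=O(T^{-1/2})$ and $\sum_{t=m}^T\eta_t\ge T\eta_T/2=\eta\sqrt T/(2\log(T+1))$. Insert both estimates in \eqref{main}.
\end{proof}

\end{document}
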